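\documentclass[a4paper,11pt]{article}
\usepackage[scale=0.78]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ut}{\tilde{u}}
\newcommand{\vt}{\tilde{v}}
\newcommand{\Kb}{\underline{K}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\mspan}{span}
\DeclareMathOperator{\lt}{lt}
\DeclareMathOperator{\trunc}{trunc}

\title{Asymptotic eigenvectors and eigenvalues of\\
perturbed symmetric matrices by row elimination}
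\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K(\e)=\Delta(\e)(H+o(1))\Delta(\e)$ be a real symmetric matrix, analytic
in $\e$, where $\Delta(\e)$ is a diagonal matrix of powers of $\e$. Usevich and
Barthelm\'e showed that the successive Schur complements of $H$, as far as they
exist, give the leading terms of the eigenvalues of $K(\e)$ and the
corresponding limiting eigenspaces. We give a short proof of their theorem. It
consists of one step of block elimination in the equation $Ku=\lambda u$,
followed by a passage to the limit. It uses no resolvent, characteristic
polynomial or induction, and repeated eigenvalues need no separate treatment.

We deduce their formula for matrices in generalised kernel form, with the exact
rank condition under which it holds without truncation, and their formulas for
the flat limit of radial kernel matrices with analytic profile and positive
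definite Wronskian. When all the Schur complements are invertible, the same
argument gives the limits of the spectral projectors without assuming
analyticity.
\end{abstract}

\noindent\textbf{Key words.} matrix perturbations, graded matrices, Schur
complements, eigenvectors, kernel matrices, flat limit

\smallskip
\noindent\textbf{MSC codes.} 15A18, 15B57, 47A55, 65F15

\section{Introduction}

A matrix that depends on a small parameter $\e$ may have eigenvalues of many
different orders in $\e$. A standard example from approximation theory and
statistics is the kernel matrix
\begin{equation}\label{eq:kernel}
  K(\e)=\bigl[\psi(\e\|x_a-x_b\|)\bigr]_{a,b=1}^n,
  \qquad x_1,\dots,x_n\in\R^d .
\end{equation}
In the flat limit $\e\to0$ all its entries tend to $\psi(0)$. The limit has rank
at most one, and so does not tell us where the other eigenvectors go or how fast
their eigenvalues vanish.

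Usevich and Barthelm\'e \cite{UB} answered these questions through a general
theorem on symmetric analytic matrices of the form
\[
  K(\e)=\Delta(\e)\,(H+o(1))\,\Delta(\e),\qquad
  \Delta(\e)=\diag(\e^{\nu_0}I,\dots,\e^{\nu_p}I),\quad \nu_0<\dots<\nu_p .
\]
Suppose that the successive Schur complements $S_0,\dots,S_p$ of $H$ exist and
are invertible. The theorem says that $K(\e)$ has the same leading eigenvalues
and limiting eigenspaces as
$C(\e)=\diag(\e^{2\nu_0}S_0,\dots,\e^{2\nu_p}S_p)$. If the sequence stops at a
singular $S_j$, the conclusion holds up to order $\e^{2\nu_j}$.

Our proof starts from an eigenpair $(\lambda,u)$ of $K(\e)$ with $u\to\ut$.
Eliminating the first $i$ blocks of $u$ from the left side of $Ku=\lambda u$
leaves
\begin{equation}\label{eq:key}
  S_i\ut_i+o(1)=\frac{\lambda}{\e^{2\nu_i}}\,\bigl(\ut_i+o(1)\bigr),
\end{equation}
where $\ut_i$ is block $i$ of $\ut$. In the invertible case these relations say
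that $\ut$ is an eigenvector of $C(\e)$, and that its eigenvalue is the leading
term of $\lambda$. The vectors $\ut$ form a basis, so this proves the theorem.
The paper contains the following.
\begin{enumerate}
\item A complete proof along these lines of the main theorem of \cite{UB},
  including the truncated case (Theorem~\ref{thm:main}). The only result of
  perturbation theory that it uses is Rellich's theorem, which is already needed
  to formulate the statement. When all the $S_i$ are invertible, a version for
  spectral projectors holds without analyticity
  (Proposition~\ref{prop:nonanalytic}).
\item The extension to the generalised kernel form, assuming that the Schur
  complements exist (Theorem~\ref{thm:gkf}). The untruncated formula of
  \cite{UB} needs a rank condition, which we identify. We then treat
  \eqref{eq:kernel} for analytic $\psi$, distinct nodes and a positive definite
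  Wronskian (Theorem~\ref{thm:kernel}).
\item An equally short proof of the reduction step that \cite{UB} uses to get
  past a singular Schur complement (Theorem~\ref{thm:reduction}).
\end{enumerate}

\paragraph{Relation to previous works.}
The four theorems just listed are due to Usevich and Barthelm\'e, apart from the
corrections noted below; our contribution is the proof.\footnote{We cite the
revised version of \cite{UB}, where the main theorem is Theorem~4.2. It is
Theorem~3.2 in the first version.} Their argument goes through the regularised
inverses $K(K+\tau\e^sI)^{-1}$. They compute the limits of these matrices from
the eigenvalue decomposition, show that the limits determine the asymptotic
spectrum, and compute them a second time by block inversion, with two cases
according to $s$. None of these steps is needed here. We do keep two of their
reductions: capping the exponents $\nu_i$, and rotating by a block QR
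factorisation. The rotation goes back to \cite{BU}, and is used for
non-unisolvent nodes in \cite{DB}.

The link between scaling and Schur complements is much older. It underlies the
Lidskii--Vishik--Lyusternik theory \cite{Lidskii,MBO} and its min-plus extension
by Akian, Bapat and Gaubert \cite{ABG}, which covers non-symmetric and
non-analytic matrices. Stewart and Zhang \cite{SZ} and Stewart \cite{Stewart}
approximate the eigenvalues, and in \cite{Stewart} the eigenvectors, of graded
matrices. Carlsson \cite{Carlsson} treats two scales in the Hermitian case by
block elimination and an estimate of the characteristic polynomial. Elimination
is thus a classical tool for this problem. The saving here comes from applying
it to an eigenvector of $K(\e)$ that is already known to converge. We never have
to construct an eigenpair of $K(\e)$ from one of $S_i$, or to count eigenvalues.

Section~\ref{sec:ase} fixes the notation, and section~\ref{sec:scaled} proves
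the main theorem. Sections~\ref{sec:gkf} and~\ref{sec:kernel} deal with the
generalised kernel form and with kernel matrices, and
section~\ref{sec:degenerate} with the degenerate case.

\section{Analytic eigenvalue decompositions and the Asymptotic Spectral
Equivalent}\label{sec:ase}

All matrices are real, and limits are taken as $\e\to0^+$. ``Analytic'' means
given by a convergent power series near $\e=0$.

\begin{theorem}[Rellich \cite{Rellich}; see also {\cite[Ch.~II, \S6]{Kato}}]
\label{thm:rellich}
A symmetric analytic $n\times n$ matrix $K(\e)$ has analytic eigenpairs
$(\lambda^{(k)}(\e),u^{(k)}(\e))$, $k=1,\dots,n$, whose eigenvectors are
orthonormal for all small real $\e$.
\end{theorem}

In particular, the limits $\ut^{(k)}=u^{(k)}(0)$ form an orthonormal basis of
$\R^n$. For an analytic function $\lambda$, let $\lt\lambda$ be the first
non-zero term of its Taylor series, with $\lt 0=0$. For real $s$, put
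$\lt_s\lambda=\lt\lambda$ if this term has degree at most $s$, and
$\lt_s\lambda=0$ otherwise.

\begin{definition}[\cite{UB}]\label{def:ase}
The \emph{Asymptotic Spectral Equivalent} (ASE) of $K(\e)$ and its truncation to
order $s$ are
\[
  \Kb=\sum_{k=1}^n(\lt\lambda^{(k)})\,\ut^{(k)}(\ut^{(k)})^\T,
  \qquad
  \trunc_s\Kb=\sum_{k=1}^n(\lt_s\lambda^{(k)})\,\ut^{(k)}(\ut^{(k)})^\T .
\]
\end{definition}

The arguments below apply to any choice of eigenpairs in
Theorem~\ref{thm:rellich}. (The ASE does not depend on this choice: take $B=I$ in
Lemma~\ref{lem:congruence}.) If $Q$ is a constant orthogonal matrix, then
$Q^\T KQ$ has eigenpairs $(\lambda^{(k)},Q^\T u^{(k)})$, so its ASE is
$Q^\T\Kb Q$, and likewise for the truncations.

\section{Diagonally scaled matrices}\label{sec:scaled}

\subsection{Statement of the theorem}

Fix real exponents $\nu_0<\dots<\nu_p$ and positive block sizes $b_0,\dots,b_p$
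with sum $n$. We consider matrices
\begin{equation}\label{eq:scaled}
  K(\e)=\Delta(\e)H(\e)\Delta(\e),\qquad
  \Delta(\e)=\diag(\e^{\nu_0}I_{b_0},\dots,\e^{\nu_p}I_{b_p}),\qquad
  H(\e)\to H .
\end{equation}
Subscripts refer to blocks. Thus $u_i\in\R^{b_i}$ is block $i$ of a vector $u$,
and $H_{i,<i}=(H_{i,0}\ \cdots\ H_{i,i-1})$. The Schur complements of $H$ are
\begin{equation}\label{eq:schur}
  S_0=H_{0,0},\qquad S_i=H_{i,i}-H_{i,<i}\,(H_{<i,<i})^{-1}H_{<i,i}\quad(i\ge1).
\end{equation}
We say that $S_i$ \emph{exists} if $i=0$ or $H_{<i,<i}$ is invertible. Suppose
that $S_0,\dots,S_j$ exist. Block elimination gives
$\det H_{\le i,\le i}=\det S_0\cdots\det S_i$ for $i\le j$. Hence
$S_0,\dots,S_{j-1}$ are invertible, and $S_j$ is invertible exactly when
$H_{\le j,\le j}$ is.

\begin{theorem}[{\cite[Theorem 4.2]{UB}}]\label{thm:main}
Let $K(\e)$ be symmetric, analytic and of the form \eqref{eq:scaled}. Suppose
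that $S_0,\dots,S_j$ exist for some $j\le p$.
\begin{enumerate}
\item The ASE to order $2\nu_j$ is
  \[
    \trunc_{2\nu_j}\Kb=\diag(\e^{2\nu_0}S_0,\dots,\e^{2\nu_j}S_j,0),
  \]
  where the zero block is absent if $j=p$.
\item If $j=p$ and $H$ is invertible, then
  $\Kb=\diag(\e^{2\nu_0}S_0,\dots,\e^{2\nu_p}S_p)$.
\end{enumerate}
\end{theorem}

The proof is in the next subsection.

\begin{remark}
Part 1 allows $S_j$ to be singular. The existence of the earlier Schur
complements is part of the hypothesis in \cite{UB}, and does not follow from the
invertibility of $H$. It cannot be omitted. For every real $t$, the matrix
$\left(\begin{smallmatrix}t\e&\e\\ \e&0\end{smallmatrix}\right)$ is its own ASE,
whereas the scaling $\diag(1,\e)$ gives
$H=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ independently
of $t$.
\end{remark}

\begin{example}
The mechanism can be seen on
$K=\left(\begin{smallmatrix}1&\e\\ \e&2\e^2\end{smallmatrix}\right)$, with
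$\Delta=\diag(1,\e)$ and $S_0=S_1=1$. An eigenpair satisfies
\[
  u_0+\e u_1=\lambda u_0,\qquad u_0+2\e u_1=\lambda\e^{-1}u_1 .
\]
By the first equation, $\lambda\to1$ if $\ut_0\ne0$. Subtracting it from the
second gives $u_1=\lambda\e^{-2}(u_1-\e u_0)$, so $\lambda/\e^2\to1$ if
$\ut_1\neq0$. Each limiting eigenvector therefore lies on a coordinate axis, and
$\Kb=\diag(1,\e^2)$.
\end{example}

\subsection{Proof of the main theorem}

\begin{lemma}\label{lem:elim}
Let $K(\e)$ be of the form \eqref{eq:scaled}, and suppose that $S_i$ exists. Let
$(\lambda,u)$ be an eigenpair of $K(\e)$ with $u\to\ut$ as $\e\to0^+$, possibly
only along a sequence. If $\ut_i\ne0$, then $\lambda/\e^{2\nu_i}$ converges to a
number $\mu$, and $S_i\ut_i=\mu\ut_i$.
\end{lemma}

\begin{proof}
Write $Ku=\lambda u$ as $H(\e)\Delta u=\lambda\Delta^{-1}u$. Its block rows are
\[
  \sum_{l=0}^p H_{m,l}(\e)\,\e^{\nu_l}u_l=\lambda\,\e^{-\nu_m}u_m,
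  \qquad m=0,\dots,p .
\]
The matrix $(G_0\ \cdots\ G_{i-1})=H_{i,<i}(\e)H_{<i,<i}(\e)^{-1}$ is defined
for small $\e$ and has a finite limit. From row $i$, subtract $G_m$ times row $m$
for each $m<i$. (If $i=0$ there is nothing to subtract.) The coefficient of
$\e^{\nu_l}u_l$ becomes zero for $l<i$, tends to $S_i$ for $l=i$, and is bounded
for $l>i$. After division by $\e^{\nu_i}$ we have
\[
  (S_i+o(1))\,u_i+\sum_{l>i}O(\e^{\nu_l-\nu_i})\,u_l
  =\frac{\lambda}{\e^{2\nu_i}}
   \Bigl(u_i-\sum_{m<i}\e^{\nu_i-\nu_m}G_mu_m\Bigr).
\]
Both sums tend to zero, because the exponents in them are positive. This is
\eqref{eq:key}. Reading it in a coordinate where $\ut_i$ is non-zero shows that
$\lambda/\e^{2\nu_i}$ has a finite limit $\mu$. Letting $\e\to0$ then gives
$S_i\ut_i=\mu\ut_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $j=p$. Indeed, if $j<p$, lower the exponents
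$\nu_{j+1},\dots,\nu_p$ to $\nu_j$ and merge blocks $j,\dots,p$. This replaces
$H$ by $\diag(H_{\le j,\le j},0)$ and $S_j$ by $\diag(S_j,0)$, and leaves the
claim unchanged.

Put $C=\diag(\e^{2\nu_0}S_0,\dots,\e^{2\nu_p}S_p)$ and $s=2\nu_p$. Let
$(\lambda,u)$ be any of the eigenpairs of Theorem~\ref{thm:rellich}. We claim
that
\begin{equation}\label{eq:claim}
  \e^{2\nu_i}S_i\ut_i=(\lt_s\lambda)\,\ut_i,\qquad i=0,\dots,p .
\end{equation}
This is trivial if $\ut_i=0$. Otherwise Lemma~\ref{lem:elim} gives
$\lambda=\e^{2\nu_i}(\mu+o(1))$ with $S_i\ut_i=\mu\ut_i$. If $\mu\ne0$, then
$\lt_s\lambda=\lt\lambda=\mu\e^{2\nu_i}$. If $\mu=0$, then $S_i$ is singular, so
$i=p$; hence $\lambda=o(\e^s)$ and $\lt_s\lambda=0$. In both cases
\eqref{eq:claim} holds.

Equation \eqref{eq:claim} says that $C\ut=(\lt_s\lambda)\ut$. So $C$ and
$\trunc_s\Kb$ agree on the basis $\ut^{(1)},\dots,\ut^{(n)}$, which proves
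part~1. If $H$ is invertible, the case $\mu=0$ does not occur. Every $\ut$ has a
non-zero block, so $\lt_s\lambda=\lt\lambda$ for every eigenvalue. This proves
part~2.
\end{proof}

\subsection{Non-analytic matrices}

The conclusion of \cite{UB} points out that analyticity should not be essential.
Since Lemma~\ref{lem:elim} does not use it, compactness can take the place of
Rellich's theorem. Individual eigenvectors may now fail to converge, so we work
with projectors.

\begin{proposition}\label{prop:nonanalytic}
Let $K(\e)$, $\e>0$, be any symmetric matrices of the form \eqref{eq:scaled}.
Suppose that $S_0,\dots,S_p$ exist and are invertible. Let $\mu$ be an
eigenvalue of $S_i$, and $J$ a compact interval that has $\mu$ in its interior
and contains neither $0$ nor another eigenvalue of $S_i$. Then the spectral
projector $P(\e)$ of $K(\e)$ for the interval $\e^{2\nu_i}J$ converges to the
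orthogonal projector $P$ onto
\[
  \{v:\ S_iv_i=\mu v_i,\ \ v_l=0\text{ for }l\ne i\}.
\]
\end{proposition}

\begin{proof}
Any sequence $\e\to0^+$ has a subsequence along which an orthonormal eigenbasis
of $K(\e)$ converges. It suffices to show that $P(\e)\to P$ along it. Let
$(\lambda,u)$ be one of these eigenpairs, and choose $l$ with $\ut_l\ne0$. By
Lemma~\ref{lem:elim}, $\lambda/\e^{2\nu_l}\to\mu'$ with $S_l\ut_l=\mu'\ut_l$,
and $\mu'\neq0$ since $S_l$ is invertible. The order of $\lambda$ thus
determines $l$, so $\ut$ has no other non-zero block.

If $(l,\mu')=(i,\mu)$, then $P\ut=\ut$, and $P(\e)u=u$ for small $\e$. Otherwise
$P\ut=0$, because $S_i$ is symmetric, and $P(\e)u=0$ for small $\e$. Hence
$(P(\e)-P)u\to0$ for every vector of the orthonormal eigenbasis.
\end{proof}

\section{Matrices in generalised kernel form}\label{sec:gkf}

\subsection{Statement of the theorem}

A matrix is in \emph{generalised kernel form} \cite{UB} if
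\begin{equation}\label{eq:gkf}
  K(\e)=V\Delta_a(\e)\,(W+o(1))\,\Delta_a(\e)V^\T,\qquad
  \Delta_a(\e)=\diag(\e^{\nu_0}I_{a_0},\dots,\e^{\nu_p}I_{a_p}),
\end{equation}
where $\nu_0<\dots<\nu_p$, $W$ is symmetric, and $V=(V_0\ \cdots\ V_p)$ with
$V_i\in\R^{n\times a_i}$. As in \cite{UB}, we assume that $\rank V=n$ and that
each $b_i=\rank V_{\le i}-\rank V_{<i}$ is positive.

Let the $b_i$ columns of $Q_i$ be an orthonormal basis of the orthogonal
complement of $\mspan V_{<i}$ in $\mspan V_{\le i}$. Then
$Q=(Q_0\ \cdots\ Q_p)$ is orthogonal. The blocks $R_{i,l}=Q_i^\T V_l$ vanish for
$l<i$, and $R_{i,i}$ has full row rank. Put
\begin{equation}\label{eq:H}
  D=\diag(R_{0,0},\dots,R_{p,p}),\qquad H=DWD^\T .
\end{equation}

\begin{theorem}[{cf.\ \cite[Theorem 5.2]{UB}}]\label{thm:gkf}
Let $K(\e)$ be symmetric, analytic and of the form \eqref{eq:gkf}. Suppose that
the Schur complements $S_0,\dots,S_p$ of the matrix $H$ in \eqref{eq:H} exist.
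\begin{enumerate}
\item We have
  \begin{equation}\label{eq:gkf-ase}
    \trunc_{2\nu_p}\Kb=\sum_{i=0}^p\e^{2\nu_i}Q_iS_iQ_i^\T .
  \end{equation}
  The right side equals $\Kb$ whenever $H$ is invertible. In general, it equals
  $\Kb$ if and only if $\rank K(\e)=\rank H$ for small $\e>0$.
\item We have $S_0=R_{0,0}W_{0,0}R_{0,0}^\T$. If $j\ge1$ and $V_{<j}$ has full
  column rank, then
  \begin{equation}\label{eq:schurW}
    S_j=R_{j,j}\bigl(W_{j,j}-W_{j,<j}(W_{<j,<j})^{-1}W_{<j,j}\bigr)R_{j,j}^\T .
  \end{equation}
\end{enumerate}
\end{theorem}

If $W$ is positive definite, so is $H$. All the Schur complements then exist,
and no truncation is needed. The matrix $H$ is also invertible when $V$ is
square and $W$ is invertible.

\begin{remark}\label{rem:correction}
In \cite{UB} the untruncated formula is stated for invertible $W$, and the proof
asserts that $H$ is then invertible. This can fail when $V$ has more columns
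than rows. Take $n=1$, $p=0$, $\nu_0=0$, $V=(1\ \ 0)$ and
$W+o(1)=\left(\begin{smallmatrix}\e&1\\1&0\end{smallmatrix}\right)$. Then
$\Kb=K=\e$, but $H=0$. By the rank condition in part~1, our statement covers
every case in which the untruncated formula is defined and true. We have also
restored the factors $R_{0,0}$ in the expression for $S_0$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:gkf}}

\begin{proof}
Let $\Delta$ be the scaling in \eqref{eq:scaled}, with block sizes $b_i$. Block
$(i,l)$ of $\Delta^{-1}Q^\T V\Delta_a$ is $\e^{\nu_l-\nu_i}R_{i,l}$. It is zero
for $l<i$ and tends to zero for $l>i$. Hence $\Delta^{-1}Q^\T V\Delta_a\to D$,
and
\[
  Q^\T K(\e)Q=\Delta(\e)\,(H+o(1))\,\Delta(\e).
\]
Theorem~\ref{thm:main} now gives \eqref{eq:gkf-ase}, with no truncation if $H$
is invertible. By Definition~\ref{def:ase}, the truncation equals $\Kb$ exactly
when the two have the same rank. For small $\e>0$ these ranks are
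$\sum_i\rank S_i=\rank H$ and $\rank K(\e)$, respectively. This proves part~1.

The formula for $S_0$ is immediate. If $V_{<j}$ has full column rank, then
$A=\diag(R_{0,0},\dots,R_{j-1,j-1})$ is square and invertible. Substitute
$H_{<j,<j}=AW_{<j,<j}A^\T$ and $H_{j,<j}=R_{j,j}W_{j,<j}A^\T$ in
\eqref{eq:schur}. The factors $A$ cancel, leaving \eqref{eq:schurW}.
\end{proof}

\section{Application to kernel matrices}\label{sec:kernel}

We return to \eqref{eq:kernel}, with distinct nodes and
$\psi(t)=\sum_k\psi_kt^k$ analytic. The \emph{regularity index} $r$ is the least
integer with $\psi_{2r-1}\ne0$, and $r=\infty$ if $\psi$ is even. The even part
of $\psi$, evaluated at $\|x-y\|$, is a power series
$\sum_{\alpha,\beta}w_{\alpha\beta}x^\alpha y^\beta$ that converges near the
origin. Define the Vandermonde and Wronskian blocks
\[
  V_i=[x_a^\alpha]_{1\le a\le n,\ |\alpha|=i},\qquad
  W_{i,l}=[w_{\alpha\beta}]_{|\alpha|=i,\ |\beta|=l}.
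\]
By Lagrange interpolation there is a least $q$ with $\rank V_{\le q}=n$. The
ranks of $V_{\le i}$ increase strictly up to $i=q$. Indeed, if
$\mspan V_{\le i}=\mspan V_{<i}$, this space is stable under multiplication by
the coordinate functions, and so is all of $\R^n$.

Let $m=\min(q,r-1)$. Construct $Q_0,\dots,Q_m$ and $H$ from $V_{\le m}$ and
$W_{\le m,\le m}$ as in section~\ref{sec:gkf}. If $m<q$, so that $m=r-1$,
complete $(Q_0\ \cdots\ Q_m)$ to an orthogonal matrix with a block $Q_{m+1}$. Put
$\Pi=Q_{m+1}Q_{m+1}^\T$ and $E=[\|x_a-x_b\|^{2r-1}]_{a,b}$. We shall use the
classical fact \cite{Micchelli}, \cite[Ch.~8]{Wendland} that, for distinct nodes
and finite $r$,
\begin{equation}\label{eq:cpd}
  (-1)^rc^\T Ec>0\quad\text{whenever } c\ne0\text{ and }V_{\le r-1}^\T c=0 .
\end{equation}

\begin{theorem}[{cf.\ \cite[section 6]{UB}}]\label{thm:kernel}
In this setting, suppose that $W_{\le m,\le m}$ is positive definite, and let
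$S_0,\dots,S_m$ be the Schur complements of $H$. Then
\[
  \Kb=\sum_{i=0}^m\e^{2i}Q_iS_iQ_i^\T+\e^{2r-1}\psi_{2r-1}\,\Pi E\,\Pi ,
\]
where the last term is absent if $m=q$.
\end{theorem}

\begin{proof}
Separating the even and odd parts of $\psi$ gives
\[
  K(\e)=\sum_{i,l\ge0}\e^{i+l}V_iW_{i,l}V_l^\T
        +\e^{2r-1}\bigl(\psi_{2r-1}E+O(\e)\bigr),
\]
with no second term if $r=\infty$. Since $Q_i^\T V_l=0$ for $l<i$,
\[
  Q_i^\T K(\e)Q_l=\e^{i+l}\bigl(Q_i^\T V_iW_{i,l}V_l^\T Q_l+O(\e)\bigr)
   +\e^{2r-1}\bigl(\psi_{2r-1}Q_i^\T EQ_l+O(\e)\bigr).
\]
Take $\nu_i=i$ for $i\le m$, and $\nu_{m+1}=r-\frac12$ if $m<q$. Divide by
$\e^{\nu_i+\nu_l}$ and let $\e\to0$. The first term survives only for
$i,l\le m$, and the second only for $i=l=m+1$. So $Q^\T KQ$ has the form
\eqref{eq:scaled}, with limit matrix
\[
  \diag\bigl(H,\ \psi_{2r-1}Q_{m+1}^\T EQ_{m+1}\bigr).
\]
The first block is positive definite. The second, if present, is definite by
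\eqref{eq:cpd}. Part~2 of Theorem~\ref{thm:main} gives the result.
\end{proof}

No unisolvency of the nodes is assumed. When $V_{<j}$ has full column rank, the
computation leading to \eqref{eq:schurW} applies to $S_j$. This gives the
expression that \cite{UB} uses to settle Conjecture~1 of \cite{BU}.

\section{The degenerate case}\label{sec:degenerate}

When a Schur complement of $H$ is singular, the remaining eigenvalues depend on
higher-order terms. To reach them, \cite{UB} splits $K(\e)$ into two smaller
matrices.

\begin{theorem}[{cf.\ \cite[Theorem 7.1]{UB}}]\label{thm:reduction}
Let
$K(\e)=\left(\begin{smallmatrix}K_{11}&K_{12}\\K_{21}&K_{22}\end{smallmatrix}\right)$
be symmetric and analytic. Suppose that $K_{11}$ is invertible for small $\e>0$
and that $K_{21}K_{11}^{-1}\to0$. Then
$K'=\diag(K_{11},\,K_{22}-K_{21}K_{11}^{-1}K_{12})$ is analytic and has the same
ASE as $K$.
\end{theorem}

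The hypothesis holds when $K$ is of the form \eqref{eq:scaled}, $K_{11}$ is its
leading part $K_{<j,<j}$, and $H_{<j,<j}$ is invertible. This includes the
setting of \cite{UB}. Indeed,
\[
  K_{21}K_{11}^{-1}
  =\Delta_{\ge j,\ge j}\,H_{\ge j,<j}(\e)\,H_{<j,<j}(\e)^{-1}\,\Delta_{<j,<j}^{-1}
  =O(\e^{\nu_j-\nu_{j-1}}).
\]

As in \cite{UB}, the theorem follows from invariance under congruences close to
the identity. We prove this invariance from a scalar identity of a kind familiar
in relative perturbation theory \cite{EI,Li}.

\begin{lemma}\label{lem:congruence}
Let $K$ and $K'$ be symmetric and analytic. If $K'=BKB^\T$ with $B(\e)\to I$,
then $K$ and $K'$ have the same ASE.
\end{lemma}

\begin{proof}
Let $(\lambda,u)$ and $(\lambda',v)$ be eigenpairs of $K$ and $K'$ from
Theorem~\ref{thm:rellich}. From $B^{-1}K'=KB^\T$ we get
\[
  \lambda'\,u^\T B^{-1}v=\lambda\,u^\T B^\T v .
\]
Both $u^\T B^{-1}v$ and $u^\T B^\T v$ tend to $\ut^\T\vt$. If this limit is
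non-zero, then $\lambda'=\lambda(1+o(1))$, so $\lt\lambda'=\lt\lambda$. In every
case, therefore,
\[
  \ut^\T(\Kb-\underline{K'})\,\vt=(\lt\lambda-\lt\lambda')\,\ut^\T\vt=0 .
\]
The vectors $\ut$ form a basis, and so do the vectors $\vt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
The entries of $K_{21}K_{11}^{-1}$ are quotients of analytic functions and
remain bounded as $\e\to0^+$, so they are analytic. Hence $K'$ is analytic. Now
apply Lemma~\ref{lem:congruence} with
$B=\left(\begin{smallmatrix}I&0\\-K_{21}K_{11}^{-1}&I\end{smallmatrix}\right)$.
\end{proof}

\section{Conclusion}

The Schur complement formula for the ASE is the limit of the eigenvalue equation
after block elimination. The elimination itself uses neither symmetry nor
analyticity. Symmetry supplies a full basis of limiting eigenvectors, which
makes it unnecessary to count eigenvalues. Analyticity allows the answer to be
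written in terms of Taylor coefficients. For non-symmetric matrices the limiting
eigenvectors need not form a basis, and methods such as those of
\cite{ABG,MBO} are still required.

\end{document}
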